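# OSCILLATIONS OF TRUNCATED DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

The approximations of Fox (1971) and Whitt (1979) solve a dynamic program on a subset of the states, with a fixed function standing in for the returns elsewhere. Unless this function satisfies a monotonicity condition, the approximations can rise and fall as the subset grows. We determine how much they can do so in discounted Markov decision models with bounded rewards in which the action reaches the next state through a given channel with countably many outputs. The worst-case number of changes of size $\varepsilon$ at one state has a growth exponent $q^*$ determined by the discount factor and the Rényi capacities of the channel. For finite channels we also give a necessary and sufficient condition for uniformly bounded $q$-variation. The upper bounds extend to asynchronous successive approximations.

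## 1. Introduction and summary.

Whitt (1979) approximates the optimal return function $f$ of a monotone contraction model by functions $f_k$, obtained by solving the model on increasing subsets $S_k$ and using a fixed function $w$ outside. His Theorem 3 shows that $f_k$ is monotone in $k$ if $w$ satisfies his condition (3.3), but no method is given for finding such a function. For arbitrary $w$, his Theorem 10 gives convergence under continuity assumptions. We ask what remains of monotonicity in that case. *How many times can enlarging the subset change the approximation at a given state by $\varepsilon$?*

No rate of convergence can hold for all sequences of subsets, since the subsets may grow arbitrarily slowly. Nevertheless, the number of changes can be bounded without reference to the subsets or the number of states. What matters is how much information the next state carries about the action.

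To be specific, consider Markov decision models with discount factor $c$ and bounded rewards, scaled so that $\|w-f\|\le1$. Suppose that the action is passed through a channel $W$ with countably many outputs, and that the law of the next state depends only on the present state and the output. Let $\log K_q$ be the Rényi capacity of $W$ of order $q/(q-1)$, and put

$$q^*=\inf\{q\ge1: c^qK_q<1\},\qquad \inf\emptyset=\infty. \tag{1.1}$$

Let $J_W(\varepsilon)$ be the worst-case number of changes of size $\varepsilon$ over these models. It is finite for all $\varepsilon$ exactly when $W$ is tight (Theorem 3), and $\log J_W(\varepsilon)/\log(1/\varepsilon)\to q^*$ (Theorem 5).

More can be said for finite channels. The $q$-variation of the approximations is uniformly bounded if $c^qK_q<1$. Otherwise, including the case of equality, it is infinite in some model (Theorems 2 and 4). As $c\uparrow1$, $(1-c)q^*$ tends to the Shannon capacity of $W$. For the class of all models with at most $m$ actions per state, we find the exact order of $J_W(\varepsilon)$, which changes form at $cm=1$ (Corollary 2).

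Definitions are collected in §2. The upper bounds, which begin with an inequality for general contraction models, are in §3. Oscillating examples are built from variable-length codes in §4. The two sides are matched in §5, and §6 contains applications and open points.

Earlier work on these approximations, such as White (1980) and Cavazos-Cadena (1986), concerns convergence and errors along a given sequence of subsets. Bertsekas (1982) proves convergence of asynchronous iterations, and Bonet and Geffner (2003) count updates of size $\varepsilon$ when the iterates are monotone. We know of no earlier oscillation bound for nonmonotone truncations. The form of the question comes from martingale and ergodic theory; see Lépingle (1976) and Jones et al. (1998). Domination of transition laws by a reference measure is used for other purposes by Munos (2007) and Amortila, Foster and Krishnamurthy (2024). The Shannon capacity from actions to states is the "empowerment" of Klyubin, Polani and Nehaniv (2005), and the exponent in Corollary 2 for $cm>1$ also occurs in tree search (Hren and Munos 2008).

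## 2. Truncations and related schemes.

We use the model of Denardo (1967). Write $V$ for the bounded real functions on the state space $S$, with the supremum norm. The maximal operator $Fv(s)=\sup_{a\in A_s}h(s,a,v)$ maps $V$ into itself and satisfies

$$\|Fu-Fv\|\le c\|u-v\|,\qquad 0<c<1. \tag{2.1}$$

Its fixed point is $f$. Fix $w\in V$ and put $D=\|w-f\|$. Given $S_1\subseteq S_2\subseteq\cdots$, the *truncation* $f_k$ is the unique solution in $V$ of

$$f_k=Ff_k\ \text{ on } S_k,\qquad f_k=w\ \text{ on } S\setminus S_k. \tag{2.2}$$

We call $(S_k)$ an *exhaustion* if the sets are finite and their union is $S$.

The upper bounds apply more widely. A sequence $v_0=w,v_1,v_2,\ldots$ in $V$ is a *scheme* if each state $s$ has an entry time $\kappa(s)\in\{1,2,\ldots,\infty\}$ and a nondecreasing sequence of indices $0\le\sigma_s(k)\le k$ such that

$$v_k(s)=\begin{cases}w(s),&k<\kappa(s),\\ (Fv_{\sigma_s(k)})(s),&k\ge\kappa(s).\end{cases} \tag{2.3}$$

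Truncations form a scheme with $\sigma_s(k)=k$. So do successive approximations in which an arbitrary set of states is updated at each step: $\sigma_s(k)+1$ is then the time of the latest update of $s$. This includes the procedure in Whitt's Remark 5.1.

For $q\ge1$, define the $q$-variation

$$\operatorname{var}_q(s)=\sup\sum_{i=1}^{l}|v_{k_i}(s)-v_{k_{i-1}}(s)|^q,$$

where the supremum is over all $l$ and all $k_0<\cdots<k_l$. Let $J(\varepsilon,s)$ be the supremum of those $l$ for which there are indices $j_1<k_1\le j_2<k_2\le\cdots\le j_l<k_l$ with $|v_{k_i}(s)-v_{j_i}(s)|\ge\varepsilon$ for every $i$.

**LEMMA 1.** *In every scheme, $\|v_k-f\|\le D$ for all $k$.*

**PROOF.** If this holds for indices below $k$, then (2.1) and (2.3) give $\|v_k-f\|\le\max\{D,\,c\|v_k-f\|\}$. The left side is finite, so it is at most $D$. ∎

## 3. Bounds on the oscillation.

For $q\ge1$ and $0\le\theta<\infty$, consider the following property of $F$. It is a coordinatewise version of the Lipschitz $q$-summing property of Farmer and Johnson (2009).

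**(C$_q$)** For each $s\in S$ and all finite families $u_i,u_i'\in V$,

$$\sum_i|Fu_i(s)-Fu_i'(s)|^q\le\theta\,\sup_{x\in S}\sum_i|u_i(x)-u_i'(x)|^q .$$

We do not require $\theta<1$. For a given scheme and $t\ge0$, put

$$\Phi(t)=\sup_{s\in S}\ \sup_{l,\ k_0<\cdots<k_l}\ \sum_{i=1}^l\big(|v_{k_i}(s)-v_{k_{i-1}}(s)|-t\big)_+^q .$$

**THEOREM 1.** *Under (2.1) and* (C$_q$)*, every scheme satisfies*

$$\Phi(2Dc^n)\le(2D)^q(1+\theta+\cdots+\theta^{n-1}),\qquad n\ge1 .$$

**PROOF.** Lemma 1 gives $\Phi(2D)=0$, so it is enough to prove

$$\Phi(ct)\le(2D)^q+\theta\,\Phi(t). \tag{3.1}$$

Fix $s$ and $k_0<\cdots<k_l$. The terms with $k_i<\kappa(s)$ vanish. At most one term has $k_{i-1}<\kappa(s)\le k_i$, and it is at most $(2D)^q$.

In each remaining term the increment is $Fu_i(s)-Fu_{i-1}(s)$, where $u_i=v_{\sigma_s(k_i)}$. Put $d_i=u_i-u_{i-1}$ and

$$\tilde u_i=u_{i-1}+\operatorname{sign}(d_i)\,(|d_i|-t)_+ .$$

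Then $\|u_i-\tilde u_i\|\le t$, so (2.1) gives

$$\big(|Fu_i(s)-Fu_{i-1}(s)|-ct\big)_+\le|F\tilde u_i(s)-Fu_{i-1}(s)| .$$

By (C$_q$), these terms contribute at most $\theta\sup_x\sum_i(|d_i(x)|-t)_+^q$. This is at most $\theta\Phi(t)$ because $\sigma_s$ is nondecreasing. ∎

**COROLLARY 1.** *Assume (2.1) and* (C$_q$)*, and let $s\in S$.*

(a) *If $\theta<1$, then $\operatorname{var}_q(s)\le(2D)^q/(1-\theta)$ and $J(\varepsilon,s)\le(2D/\varepsilon)^q/(1-\theta)$.*

(b) *For any $\theta$ and $0<\varepsilon\le2D$,*

$$J(\varepsilon,s)\le(4D/\varepsilon)^q\sum_{j=0}^{n-1}\theta^j,\qquad n=\left\lceil\frac{\log(4D/\varepsilon)}{\log(1/c)}\right\rceil .$$

**PROOF.** For (a), let $n\to\infty$ in each finite sum. For (b), note that $2Dc^n\le\varepsilon/2$, so each change of size $\varepsilon$ contributes at least $(\varepsilon/2)^q$ to the sum defining $\Phi(2Dc^n)$. ∎

We now identify $\theta$ for Markov decision models. A *channel* $W$ consists of an input set $A$, a countable output set $Y$, and probability distributions $W(\cdot\mid a)$ on $Y$ for $a\in A$. It is *finite* if $A$ and $Y$ are finite. A model is *driven by $W$* if $S$ is countable, each $A_s$ is a nonempty subset of $A$, and

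$$h(s,a,v)=r(s,a)+c\sum_{y\in Y}W(y\mid a)\sum_{x\in S}Q(x\mid s,y)\,v(x), \tag{3.2}$$

where $r$ is bounded and each $Q(\cdot\mid s,y)$ is a probability distribution. The identity channel on $m$ symbols drives every such Markov model with at most $m$ actions per state. Noisy channels describe unreliable execution of actions, or random walks and queues in which the action selects the law of the increment.

Put $K_1=\sum_y\sup_aW(y\mid a)$. For $q>1$, let $\alpha=q/(q-1)$ and

$$K_q=\inf_\mu\sup_a\Big(\sum_yW(y\mid a)^\alpha\mu(y)^{1-\alpha}\Big)^{q-1}
=\sup_\nu\Big(\sum_y\Big(\sum_a\nu(a)W(y\mid a)^\alpha\Big)^{1/\alpha}\Big)^q. \tag{3.3}$$

Here $\mu$ ranges over distributions on $Y$, and $\nu$ over finitely supported distributions on $A$. The second equality is the equality of Rényi radius and Rényi capacity; see Csiszár (1995, Proposition 1) for finite channels and Nakiboğlu (2019, Theorem 1) in general. We use two further facts from the latter paper. The capacity is nondecreasing in its order, so $K_q$ is nonincreasing on $[1,\infty)$. For a finite channel it is continuous at order one, so $\log K_q$ tends to the Shannon capacity $C$, in nats, as $q\to\infty$.

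**THEOREM 2.** *If $K_q<\infty$, every model driven by $W$ satisfies* (C$_q$) *with $\theta=c^qK_q$. In particular, if $c^qK_q<1$, then for every scheme and every state*

$$\operatorname{var}_q(s)\le\frac{(2D)^q}{1-c^qK_q}.$$

**PROOF.** Fix $s$. Let $B=\sup_x\sum_i|u_i(x)-u_i'(x)|^q$ and $z_i(y)=\sum_xQ(x\mid s,y)|u_i(x)-u_i'(x)|$. Jensen's inequality gives $\sum_iz_i(y)^q\le B$ for each $y$. Also,

$$|Fu_i(s)-Fu_i'(s)|\le\sup_a|h(s,a,u_i)-h(s,a,u_i')|\le c\sup_a\sum_yW(y\mid a)z_i(y). \tag{3.4}$$

For $q=1$, move the supremum inside the last sum and add over $i$. For $q>1$, take any $\mu$ for which the supremum in (3.3) is finite. By Hölder's inequality,

$$\Big(\sum_yW(y\mid a)z_i(y)\Big)^q\le\Big(\sum_yW(y\mid a)^\alpha\mu(y)^{1-\alpha}\Big)^{q-1}\sum_y\mu(y)z_i(y)^q .$$

Take the supremum over $a$, add over $i$, and take the infimum over $\mu$. ∎

For fixed $c$, define $J_W(\varepsilon)$ as the supremum of $J(\varepsilon,s)$ for the truncations (2.2), over all models driven by $W$, all states, all exhaustions, and all $w$ with $D\le1$. Call $W$ *tight* if for each $\eta>0$ there is a finite set $Y_\eta$ with $W(Y_\eta\mid a)\ge1-\eta$ for all $a$.

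**EXAMPLE.** Let the states be $o$, an absorbing state $z$, and two states $x,x'$ for each $x$ in a countable set $I$. From $o$ the process enters $I$ with a law $p(\cdot\mid a)$, and then it moves along $x\to x'\to z$. All rewards are zero, and $w$ is the indicator of the primed states, so $D=1$. Partition $I$ into finite sets $E_1,E_2,\ldots$. Starting with $\{o,z\}$, add $E_1,E_1',E_2,E_2',\ldots$ in turn. Then $f_k(o)$ alternates between $0$ and the numbers $c^2\sup_ap(E_i\mid a)$.

With any channel we may take $p$ uniform on $\lfloor c^2/\varepsilon\rfloor$ points and let the $E_i$ be singletons. Hence

$$J_W(\varepsilon)\ge\lfloor c^2/\varepsilon\rfloor. \tag{3.5}$$

**THEOREM 3.** *The following are equivalent.*

(i) *$W$ is tight.*

(ii) *$J_W(\varepsilon)<\infty$ for every $\varepsilon>0$.*

(iii) *The truncations converge pointwise in every model driven by $W$, for every $w\in V$ and every exhaustion.*

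**PROOF.** Assume (i), take $D\le1$, and define $\Phi$ with $q=1$. In the notation of the proof of Theorem 1, $\|d_i\|\le2$, so (3.4) gives

$$|Fu_i(s)-Fu_{i-1}(s)|\le ct+2\eta+\sum_{y\in Y_\eta}\sum_xQ(x\mid s,y)\,(|d_i(x)|-t)_+ .$$

Treating the entry term as before, we get $\Phi(ct+2\eta)\le2+|Y_\eta|\Phi(t)$. Since $\Phi$ is nonincreasing and $\Phi(2)=0$,

$$\Phi\big(2c^n+2\eta/(1-c)\big)\le2\sum_{j<n}|Y_\eta|^j .$$

Choosing $n$ and $\eta$ so that the argument is at most $\varepsilon/2$ proves (ii).

Assume (ii). We may rescale $r$ and $w$ so that $D\le1$. Then each sequence $f_k(s)$ is Cauchy, which proves (iii).

If (i) fails, there is an $\eta>0$ such that the complement of every finite set has probability greater than $\eta$ under some input. We can therefore partition $Y$ inductively into infinitely many finite sets $E_i$ with $\sup_aW(E_i\mid a)>\eta$. The Example with $I=Y$ and $p=W$ then violates (iii). ∎

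## 4. Oscillating examples.

Throughout this section $W$ is finite. The *tree model* has as states the finite words over $Y$, with the empty word denoted by $o$. All actions are available, the output $y$ takes $s$ to its child $sy$, and all rewards are zero. Thus $f=0$.

An *antichain* is a nonempty set of words none of which is a proper prefix of another. For a finite antichain $E$, put

$$\psi(E)=\max_{a_1,a_2,\ldots}\ \sum_{x\in E}\ \prod_{t=1}^{|x|}cW(x_t\mid a_t).$$

This is the largest discounted probability of reaching $E$ with a fixed sequence of actions.

**LEMMA 2.** *Let $E^1,E^2,\ldots$ be finite antichains, each partitioned into blocks. Suppose the words of $E^j$ have lengths in $[l_j,n_j]$, where $l_1\ge1$ and $l_{j+1}\ge n_j+2$. Let $w$ be the indicator of the children of words in $\bigcup_jE^j$. Then there is an exhaustion in which each block $E$ has its own index $k$ with*

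$$f_k(o)=0,\qquad f_{k+1}(o)\ge c\,\psi(E).$$

**PROOF.** All our sets will be closed under taking prefixes. The *boundary* of such a set consists of the words outside it whose parents are inside. By backward induction, the truncated value at $o$ is the maximum over policies of $\mathbf E[c^\tau w(X_\tau)]$, where $\tau$ is the time at which the state $X_t$ reaches the boundary.

Begin stage $j$ with the set $B_j$ of words of length at most $n_j+1$ that neither belong to $E^j$ nor extend a word of $E^j$. Add the first block of $E^j$, then its children, then the second block, then its children, and so on. These sets contain only words of length at most $n_j+1$, and $B_{j+1}$ contains all such words. The stages therefore form an exhaustion.

Just before a block of $E^j$ is added, each boundary word belongs to $E^j$, is a grandchild of a word of $E^j$, or has length $n_j+2$. The antichain property and the separation of lengths show that $w$ vanishes on all these words. So the value at $o$ is zero. Just after a block $E$ is added, all its children lie in the boundary and have $w=1$. A sequence of actions attaining $\psi(E)$ then earns at least $c\psi(E)$. ∎

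We need many blocks with large $\psi$, which is a coding problem. Rényi capacities of order greater than one govern codes of fixed length above capacity (Arimoto 1973, Dueck and Körner 1979). Those exponential estimates do not settle the case $c^qK_q=1$. We use instead a random code that is decoded when a product first crosses a threshold, a device taken from Polyanskiy, Poor and Verdú (2011). With a suitable product, only a constant factor is lost.

**LEMMA 3.** *Suppose $q>1$ and $c^qK_q\ge1$. There is a constant $M>1$ such that, for each integer $N\ge1$, some finite antichain has the following properties. Its words have length at least $\log(2N)/\log M$, and it is partitioned into at least $N/(8M)$ blocks $E$, each satisfying*

$$\psi(E)\ge\frac{(2N)^{-1/q}}{8M}.$$

**PROOF.** Let $\nu$ attain the supremum in (3.3), and put

$$\lambda(y)=\sum_a\nu(a)W(y\mid a)^\alpha,\qquad Z=\sum_y\lambda(y)^{1/\alpha}=K_q^{1/q}.$$

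We use only inputs with $\nu(a)>0$ and outputs with $\lambda(y)>0$. For these, define

$$\mu(y)=\lambda(y)^{1/\alpha}/Z,\qquad\rho(a,y)=W(y\mid a)^\alpha/\lambda(y).$$

We claim that

$$\sum_a\nu(a)\rho(a,y)=1\ \text{ for each }y,\qquad\sum_y\mu(y)\rho(a,y)=1\ \text{ for each }a. \tag{4.1}$$

The first identity is the definition of $\lambda$. The second sum equals $(\alpha/Z)\,\partial Z/\partial\nu(a)$. Because $\nu$ maximizes $Z$ and is interior to the simplex on its support, this derivative is the same for all $a$ in the support. Averaging over $\nu$ shows that the common value of the sum is one.

Since $W(y\mid a)=Z\mu(y)\rho(a,y)^{1/\alpha}$ and $cZ\ge1$,

$$cW(y\mid a)\ge\mu(y)\rho(a,y)^{1/\alpha}. \tag{4.2}$$

If $\rho$ were identically one, we would have $W(\cdot\mid a)=Z\mu$ and hence $Z=1$, contrary to $cZ\ge1$. Thus $M=\max\rho>1$.

Let $(a_t,y_t)$, $t\ge1$, be independent with law $\nu\otimes\mu$. Put

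$$\Lambda_t=\prod_{i\le t}\rho(a_i,y_i),\qquad R=2N,\qquad T=\inf\{t:\Lambda_t\ge R\}.$$

By (4.1), $\Lambda_t$ is a nonnegative martingale of mean one conditionally on the whole output sequence. The same is true conditionally on the whole input sequence. The maximal inequality gives

$$\mathbf P(T<\infty\mid y_1,y_2,\ldots)\le1/R,\qquad\mathbf P(T<\infty\mid a_1,a_2,\ldots)\le1/R. \tag{4.3}$$

Let $\tilde{\mathbf P}$ make the pairs independent with law $\nu(a)\mu(y)\rho(a,y)$. Under $\tilde{\mathbf P}$, $\log\Lambda_t$ is a random walk whose drift is the relative entropy of two distinct laws, hence positive. Choose $n$ with $\tilde{\mathbf P}(T\le n)\ge1/2$. Since $\Lambda_T\le MR$,

$$\tfrac12\le\tilde{\mathbf P}(T\le n)=\mathbf E[\Lambda_T;\,T\le n]\le MR\,\mathbf P(T\le n). \tag{4.4}$$

Now, under $\mathbf P$, take $N$ independent input sequences and one independent output sequence. Let $T_1,\ldots,T_N$ be the corresponding crossing times, and put

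$$\Omega_i=\{T_i\le n,\ T_j>T_i\text{ for all }j\ne i\}.$$

Given the outputs, the $T_j$ are independent. By (4.3), those with $j\ne i$ are all infinite with conditional probability at least $1-N/R=1/2$. So (4.4) gives $\mathbf P(\Omega_i)\ge1/(4MR)$.

We can therefore fix the input sequences so that the conditional probabilities $p_i$ of the events $\Omega_i$ have sum at least $N/(4MR)$. By (4.3), each $p_i\le1/R$. If $L$ indices satisfy $p_i\ge1/(8MR)$, then

$$\frac LR+\frac N{8MR}\ge\frac N{4MR},$$

so $L\ge N/(8M)$.

For each of these indices, let $E_i$ consist of the words $y_1\cdots y_{T_i}$ arising on $\Omega_i$. Whether $\Omega_i$ occurs is determined by the outputs up to time $T_i$, so $p_i=\sum_{x\in E_i}\prod_t\mu(x_t)$. The sets $E_i$ are disjoint. Their union is an antichain because all its words end at the stopping time $\min_jT_j$. Their lengths $t$ satisfy $t\le n$ and $M^t\ge R$. Finally, using the $i$th input sequence in (4.2),

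$$\psi(E_i)\ge R^{1/\alpha}p_i\ge R^{-1/q}/(8M).\qquad∎$$

**THEOREM 4.** *Let $W$ be finite, $q\ge1$ and $c^qK_q\ge1$.*

(a) *In the tree model there are a function $w$ with values in $\{0,1\}$ and an exhaustion such that $\sum_k|f_{k+1}(o)-f_k(o)|^q=\infty$.*

(b) *There is a $b>0$ such that $J_W(\varepsilon)\ge b\,\varepsilon^{-q}$ for all sufficiently small $\varepsilon$.*

**PROOF.** Suppose $q>1$. Apply Lemma 3 with integers $N_1,N_2,\ldots$, chosen successively so that the lengths are separated as Lemma 2 requires. Stage $j$ then contributes at least

$$\frac{N_j}{8M}\Big(\frac c{8M}\Big)^q\frac1{2N_j}=\frac{c^q}{2(8M)^{q+1}}$$

to the sum, which proves (a). For (b), take $N_1=\lfloor\frac12(c/(8M\varepsilon))^q\rfloor$. The first stage then has at least $N_1/(8M)$ rises of size at least $\varepsilon$.

For $q=1$, let $E^j$ consist of all words of length $2j$, partitioned into singletons. Then $\sum_{x\in E^j}\psi(\{x\})=(cK_1)^{2j}\ge1$, so Lemma 2 gives (a). Part (b) is (3.5). ∎

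**REMARK.** These examples have $w\ge f$, so every $f_k$ is an upper bound for $f$. Lower bounds can oscillate as often. For $q>1$, keep the first stage of the exhaustion, and pay reward $1-c$ at the grandchildren of $E^1$ and all their descendants. Let $w=c$ on the children of $E^1$ and $w=0$ elsewhere. Then $0\le w\le f\le1$. No rewarded state is added during the first stage, so its rises are merely multiplied by $c$.

## 5. The critical exponent.

Recall the definition (1.1) of $q^*$.

**THEOREM 5.** (a) *For every channel with countable output set,*

$$\lim_{\varepsilon\downarrow0}\frac{\log J_W(\varepsilon)}{\log(1/\varepsilon)}=q^*\in[1,\infty].$$

(b) *Let $W$ be finite. Then $q^*=1$ if $cK_1\le1$, and otherwise $q^*$ is the unique root of $c^qK_q=1$. There are positive constants $b_1,b_2$, depending on $W$ and $c$, such that for all sufficiently small $\varepsilon$*

$$b_1\varepsilon^{-q^*}\le J_W(\varepsilon)\le b_2\varepsilon^{-q^*}\log(1/\varepsilon).$$

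(c) *If $W$ is finite with Shannon capacity $C$, then $(1-c)q^*\to C$ as $c\uparrow1$.*

**PROOF.** (a) The function $c^qK_q$ is nonincreasing, and strictly decreasing where finite. For $q>q^*$, Theorem 2 and Corollary 1(a) show that the upper limit is at most $q$. By (3.5), the lower limit is at least one.

If $1<q<q^*$, then $c^qK_q>1$. By (3.3), there are a finitely supported $\nu$ and a finite $Y_0\subseteq Y$ with

$$c\sum_{y\in Y_0}\Big(\sum_a\nu(a)W(y\mid a)^\alpha\Big)^{1/\alpha}>1 .$$

Restrict the inputs to the support of $\nu$, and merge the outputs outside $Y_0$ into one symbol. The resulting finite channel satisfies the hypothesis of Theorem 4, and every model it drives is also driven by $W$. Hence the lower limit is at least $q$.

(b) For finite $W$, the second formula in (3.3) is the maximum over a compact simplex of a jointly continuous function. So $K_q$ is continuous for $q>1$. Taking $\nu$ uniform and using $K_q\le K_1$ gives continuity at $q=1$. Since $c^qK_q\to0$, the description of $q^*$ follows. Corollary 1(b), with $q=q^*$ and $\theta\le1$, gives the upper bound. The lower bound is Theorem 4(b) if $q^*>1$, and (3.5) otherwise.

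(c) If $C=0$, all rows of $W$ coincide and $q^*=1$. If $C>0$, then $K_1\ge e^C>1$, so for $c$ near one

$$q^*\log(1/c)=\log K_{q^*}\ge C.$$

Thus $q^*\to\infty$, and therefore $\log K_{q^*}\to C$. ∎

For the class of all models with a given number of actions, the logarithmic gap can be closed.

**COROLLARY 2.** *Let $W$ be the identity channel on $m$ symbols. As $\varepsilon\downarrow0$, and up to factors depending only on $c$ and $m$,*

$$J_W(\varepsilon)\asymp\begin{cases}\varepsilon^{-1},&cm<1,\\ \varepsilon^{-1}\log(1/\varepsilon),&cm=1,\\ \varepsilon^{-\log m/\log(1/c)},&cm>1.\end{cases}$$

**PROOF.** Uniform $\mu$ and $\nu$ in (3.3) show that $K_q=m$ for all $q$. All three upper bounds follow from Corollary 1(b) with $q=1$ and $\theta=cm$. The first and third lower bounds are in Theorem 5(b).

Suppose $cm=1$. Use the tree model of the channel that outputs the action together with an independent label, uniform on $m$ values. This model has $m$ actions, so it is driven by $W$. Fix $n\ge4$. For each even $d\in[n/2,n]$, partition the words of length $d$ into blocks of $m^{2d-n}$ words sharing a sequence of actions. There are $m^n$ blocks, and each has $\psi=c^dm^{-d}m^{2d-n}=m^{-n}$. Continue this list of antichains with sufficiently long single words. Lemma 2 gives $J_W(m^{-n-1})\ge\lfloor n/4\rfloor m^n$, which suffices because $J_W$ is nonincreasing. ∎

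**REMARK.** If there are two actions and the wrong one is executed with probability $p$, then $K_q=2(p^\alpha+(1-p)^\alpha)^{q-1}$. At $c=0.9$, the exponent $q^*$ is about $6.58$ for $p=0$ and about $2.07$ for $p=1/4$.

## 6. Closing remarks.

(1) The bounds also limit changes of decision. In a model driven by $W$, let $k_0<\cdots<k_l$, and let $a_i$ maximize $h(s,\cdot,v_{k_i})$. Suppose $a_{i-1}$ is worse than $a_i$ by at least $\varepsilon$ under $v_{k_i}$, for each $i$. Then $\sup_a|h(s,a,v_{k_i})-h(s,a,v_{k_{i-1}})|\ge\varepsilon/2$. The proof of Theorem 2 bounds the sum of the $q$th powers of these suprema. Hence $l\le(4D/\varepsilon)^q\theta/(1-\theta)$ whenever $\theta=c^qK_q<1$.

(2) Let $S$ be finite, and suppose states are updated one at a time, in any order, subject only to each update changing the value by at least $\varepsilon$. Under (C$_q$) with $\theta<1$, at most $|S|(2D/\varepsilon)^q/(1-\theta)$ updates are possible. Thus, for fixed $q$, $\theta$ and $D/\varepsilon$, the count is linear in the number of states even without a monotone start.

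(3) Inequality (3.4) between its outer terms holds for the Shapley operator of a zero-sum stochastic game with finite action sets, if pairs of actions are taken as inputs. The upper bounds therefore apply to such games. They also apply to any contraction model in which each $Fv(s)$ depends on at most $m$ coordinates of $v$, since (C$_q$) then holds with $\theta=c^qm$.

(4) Two points remain open. We have not determined the exact logarithmic factor in Theorem 5(b) for a general finite channel, and we have proved Theorem 4(a) at equality only for finite channels.
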